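# Coin tossing over noisy channels with identification codes at both ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distrustful parties share $n$ uses of a noisy channel and unlimited noiseless communication. How many common random bits can they toss? Winter, Nascimento and Imai conjectured in 2003 that the optimal rate is the commitment capacity, $\max H(X|Y)$. We determine the coin-tossing capacity under composable statistical security with abort, against fully dishonest parties and with no computational restrictions. For every discrete memoryless channel, once redundant inputs are removed and equivalent outputs are merged, it equals $\max\,[H(X|Y)+H(Y|X)]$. The conjecture therefore fails whenever the commitment capacity is positive. Over the power-constrained Gaussian channel the optimal number of coins is $(\frac12+o(1))\,n\log n$, so the linearithmic coin-tossing capacity equals the deterministic identification capacity. If the inputs are confined to a fixed finite constellation of at least two points, the optimum is still $(\frac14+o(1))\,n\log n$. The protocol obtains a commitment in each direction from the same channel uses. The converses hold for any number of rounds and any fixed error below $1/3$.

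## I. Introduction

Many cryptographic protocols need a random string that all participants know and none of them has chosen. Producing it without a trusted third party is the task of *coin tossing* (CT), introduced by Blum [1]. Informally, a CT protocol between Alice and Bob has two requirements:

- **Correctness:** Two honest parties obtain the same string.
- **Security:** Whatever a dishonest party achieves, it could also achieve if a trusted source drew the string uniformly and let that party decide whether to abort.

The classical solution uses bit-string commitment (BC). Alice commits to a random string, Bob announces a second one, Alice opens, and the two strings are added. Unconditionally secure commitment is impossible over noiseless channels but possible over noisy ones [2], and its optimal rate over a discrete memoryless channel (DMC) is known.

**Theorem 1** (Commitment capacity of DMCs [3]). *If no row of the DMC $\mathcal W$ is a convex combination of the other rows, then*
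$$C_{\rm BC}(\mathcal W)=\max_{p_X}H(X|Y).$$

Winter, Nascimento and Imai deduced from Blum's reduction that the coin-tossing capacity is at least $C_{\rm BC}(\mathcal W)$, and conjectured equality [3, Abstract and Sec. 7].

For the additive white Gaussian noise (AWGN) channel $\mathcal G$, the commitment capacity is infinite [4]. Colomer, Deppe, Boche and Winter [5] recently explained this through deterministic identification (DI), where the receiver only tests whether one particular word was sent. Gaussian DI codes carry order $n\log n$ bits [6], and the capacity in this *linearithmic* scale is $\dot C_{\rm DI}(\mathcal G)=\frac12$ [7]. A DI code is called *binding* in [5] if no input sequence is likely to pass the tests of two different words. Such codes yield commitments.

**Theorem 2** (Linearithmic commitment [5]). *Over the power-constrained AWGN channel, Alice can commit to $(\frac12-o(1))\,n\log n$ bits if the parties are honest but curious, and to $(\frac14-o(1))\,n\log n$ bits if they may be fully dishonest.*

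Blum's reduction thus gives coins at linearithmic rate $\frac14$ against dishonest parties. But does a commitment by the sender use everything that the noise has to offer?

We show that it does not. Under the composable definition of security (Definition 3),
$$C_{\rm CT}(\mathcal W)=\max_{p_X}\big[H(X|Y)+H(Y|X)\big],\qquad \dot C_{\rm CT}(\mathcal G)=\frac12,\qquad \dot C_{\rm CT}(\mathcal G_{\mathcal S})=\frac14 .$$
The first formula holds for every DMC, with the entropies evaluated on its reduced form (Section II). In the third, $\mathcal G_{\mathcal S}$ is the AWGN channel with inputs confined to a finite set $\mathcal S$ of at least two points. The binary symmetric channel, for example, gives exactly twice the conjectured rate.

The extra coins come from the receiver. Bob can test a claim about the input against his output, and in the same way Alice can test a claim about the output against her input. The channel therefore supports identification backwards, and Bob can commit to about $nH(Y|X)$ bits.

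It is less clear that the two rates can be added. Alice is bound only because she does not know Bob's output, and the usual way for Bob to open would be to disclose that output. We let him open by spot checks instead. Even so, Alice learns a hash that removes almost all of her uncertainty. The key observation is that a polylogarithmic number of remaining bits per block is enough to keep her DI code binding.

For the converse, we let the two simulators of a secure protocol interact with each other through a channel that runs from outputs back to inputs. The forward channel accounts for $H(Y|X)$ and the backward channel for $H(X|Y)$.

## II. Preliminaries

All channels are memoryless and lead from Alice to Bob. The AWGN channel acts as $Y_j=x_j+Z_j$, where the $Z_j$ are independent with standard normal density $\varphi$. Other noise variances are obtained by rescaling. On $\mathcal G$, every strategy of Alice must satisfy $\|x^n\|^2\le nP$ for a fixed $P>0$. On $\mathcal G_{\mathcal S}$, every strategy must use inputs from a fixed set $\mathcal S\subset\mathbb R$ with $2\le|\mathcal S|<\infty$.

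Logarithms are in base 2, and distances between distributions are in total variation. Implicit constants may depend on the channel, the input distribution and a fixed target error, but not on $n$. We use the standard Hoeffding, Azuma and Bernstein inequalities.

**Definition 3.** A *protocol* follows a finite schedule of arbitrary length. Each step is either a noiseless message from a finite set, in either direction, or one of $n$ channel uses. Both parties have private randomness, and at the end they output $C_A,C_B\in\{0,1\}^\ell\cup\{\bot\}$. The *view* $V_A$ or $V_B$ of a party consists of its channel symbols, the noiseless transcript $T$, and its private randomness.

A *simulator* receives a uniform string $C\in\{0,1\}^\ell$ and interacts step by step with one party, taking the place of both the channel and the other party. At the end it sets the other party's output to either $C$ or $\bot$.

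An $(n,\ell,\epsilon)$ *CT protocol* satisfies:

**a) Correctness.** If both parties are honest, then $\Pr\{C_A=C_B\ne\bot\}\ge1-\epsilon$.

**b) Security against Alice.** There is a simulator $S_A$ such that, for every strategy of Alice, the distributions of $(V_A,C_B)$ obtained with the honest Bob and with $S_A$ are within $\epsilon$.

**c) Security against Bob.** There is a simulator $S_B$ with the same property for $(V_B,C_A)$ and every strategy of Bob.

This is the statistical form of universally composable security [8], with abort and without bounds on running time. A party that aborts outputs $\bot$ and sends dummy symbols from then on.

Let $\ell^*(n,\epsilon)$ be the supremum of the lengths $\ell$ of such protocols. The capacities $C_{\rm CT}$ and $\dot C_{\rm CT}$ are the suprema of $\liminf \ell/n$ and $\liminf\ell/(n\log n)$, respectively, over sequences of protocols with $\epsilon\to0$.

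**Remark 4.** No formal definition of coin tossing is given in [3]. If one asks only that the honest output cannot be biased except by aborting, then coins can be stretched, as shown by Hofheinz, Müller-Quade and Unruh [9]. Each party announces $K$ random bits, the parties toss a seed of $O(\log(K/\epsilon))$ bits, and a seeded extractor [10] turns the announced bits into $K/2$ coins. Under that reading every positive capacity is infinite. This is why we use the composable definition.

The *reduced form* $\overline{\mathcal W}$ of a DMC $\mathcal W$ is obtained as follows. Keep one input for each vertex of the convex hull of the rows, delete the outputs that never occur, and merge outputs whose columns are proportional. Merging does not change $H(X|Y)$, and the rows remain distinct vertices.

**Lemma 5.** *The channels $\mathcal W$ and $\overline{\mathcal W}$ have the same $\ell^*(n,\epsilon)$.*

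*Proof.* Every input can be *decomposed*, that is, replaced by a random retained input with the same output distribution. Every merged output can be *split*, because the distribution of the original output given the merged one does not depend on the input.

A protocol for $\mathcal W$ runs over $\overline{\mathcal W}$ if Alice decomposes and Bob splits. Its simulators are $S_A$, and $S_B$ followed by merging. A protocol for $\overline{\mathcal W}$ runs over $\mathcal W$ if Bob merges. Its simulators are $S_A$ preceded by decomposition, and $S_B$ followed by splitting. In each case the added operation can be regarded as part of a cheating strategy against the original protocol, so the error does not increase. ∎

The first part of the next lemma is the leftover hash lemma [11]. The second part is what allows us to use the channel twice. It says that unlikely events all remain unlikely after nearly all the entropy has been hashed out and published.

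**Lemma 6.** *Let $B$ be a finite-valued function of a random variable $Y$, and put $\pi=\Pr\{p_B(B)>2^{-h}\}$. Let $G$ be an independent, uniformly random function into $\{0,1\}^k$, where $k\le h-2\log\frac1\delta$.*

1. *The pair $(G,G(B))$ is within $\pi+\delta$ of $G$ paired with an independent uniform string.*
2. *Let $\mathfrak D$ be a family of at most $2^{1/\delta}$ sets, each with $\Pr\{Y\in\mathcal D\}\le\delta$. Then*
$$\mathbb E\max_{\mathcal D\in\mathfrak D}\Pr\{Y\in\mathcal D\mid G,G(B)\}\le\pi+3\delta .$$

*Proof.* Call $b$ *light* if $p_B(b)\le2^{-h}$. In both claims the other values contribute at most $\pi$.

The light mass that $G$ maps to a given string $z$ has variance at most $2^{-h-k}$. Summing the standard deviations over $z$ gives at most $2^{(k-h)/2}\le\delta$, which proves the first claim.

For the second, put
$$S_{\mathcal D,z}=\sum_{b\text{ light}}\Pr\{Y\in\mathcal D,B=b\}\,\mathbf 1\{G(b)=z\}.$$
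The quantity to be bounded is at most $\pi+\sum_z\mathbb E\max_{\mathcal D}S_{\mathcal D,z}$. The summands of $2^hS_{\mathcal D,z}$ are independent and lie in $[0,1]$, where $2^s\le1+s$. Hence $\mathbb E\,2^{2^hS_{\mathcal D,z}}\le e^{2^{h-k}\delta}$. Bounding the maximum of these exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\max_{\mathcal D}S_{\mathcal D,z}\le2^{-h}\log|\mathfrak D|+2^{-k}\delta\log e .$$
The sum over $z$ is at most $\delta+\delta\log e\le3\delta$. ∎

Section III presents the protocol and Section IV the general converse. They are applied to DMCs in Section V and to Gaussian channels in Section VI. Section VII relates the arguments to earlier work, and Section VIII concludes.

## III. Proposed CT protocol and its security

The channel uses are divided into blocks of length $m$. In this section $x$ and $y$ denote blocks, $X$ is a block of independent letters drawn from an input distribution $p_X$, and $Y$ is the resulting output.

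**Definition 7.** A *two-sided DI system* with parameters $(m,h_A,h_B,\kappa,\delta)$, where $\kappa$ is an integer, consists of $p_X$ and the following objects:

- finite label sets $\mathcal A,\mathcal B$ with $|\mathcal A|\le2^{1/\delta}$, and labelling maps $a:\mathcal X^m\to\mathcal A$ and $b:\mathcal Y^m\to\mathcal B$;
- tests $\mathcal D_a\subset\mathcal Y^m$ for $a\in\mathcal A$, and $\mathcal E_b\subset\mathcal X^m$ for $b\in\mathcal B$;
- lists $\Lambda_A(x)\subset\mathcal A$ and $\Lambda_B(y)\subset\mathcal B$.

Two distinct labels are *neighbours* if they occur in a common list. We require:

1. $\Pr\{Y\notin\mathcal D_{a(X)}\}\le\delta$ and $\Pr\{X\notin\mathcal E_{b(Y)}\}\le\delta$.
2. $\mathcal W^m(\mathcal D_a|x)\le\delta$ for every $x$ and every $a\notin\Lambda_A(x)$.
3. $\mathbb E\max_{b\notin\Lambda_B(Y)}\Pr\{X\in\mathcal E_b\mid Y\}\le\delta$.
4. Every label has at most $\delta2^\kappa$ neighbours.
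5. $\Pr\{p(a(X)|Y)>2^{-h_A}\}\le\delta$.
6. $\Pr\{p(b(Y)|x)>2^{-h_B}\mid X=x\}\le\delta$ whenever $\Lambda_A(x)\neq\emptyset$.

Here $p(\cdot|\cdot)$ is the conditional probability of a label.

A list contains the labels that the holder of a block might successfully claim. Given any colouring of the labels, call a label *void* if it has a neighbour of the same colour. Every list then contains at most one non-void label of each colour. By property 2, the non-void labels of one colour in $\mathcal A$ thus have the binding property of [5]. Property 3 gives the counterpart at Bob's end.

Fix integers $N>10q>0$, and set
$$k_A=\lfloor h_A-2\log\tfrac1\delta\rfloor-\kappa,\qquad k_B=\lfloor h_B-2\log\tfrac1\delta\rfloor-\kappa,\qquad \rho=e^{-q^2/N}.$$
An *audit set* is a uniformly random $q$-element subset of $[N]$. It misses any fixed set of at least $q$ elements with probability at most $(1-q/N)^q\le\rho$.

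In the following subroutine, either party can be the committer and the other is the verifier. The committer's labels are $l_1,\dots,l_N$, and $k$ is the committer's parameter $k_A$ or $k_B$. We fix distinct points $\omega_1,\dots,\omega_N$ in the field $\mathbb F$ of size $2^k$. If $2^k<N$, that toss is omitted and its $k$ is counted as zero.

> **Toss**
>
> 1. *Commit.* The committer draws a uniform polynomial $f$ over $\mathbb F$ of degree less than $N-8q$. Its $N-10q$ highest coefficients form the string $s$. For each block $i$, the committer draws a uniformly random function $G_i=(\chi_i,g_i)$ from the label set to $\{0,1\}^\kappa\times\mathbb F$. The committer sends $G_i$, the colour $\chi_i(l_i)$, and $z_i=f(\omega_i)+g_i(l_i)$.
> 2. *Challenge.* The verifier sends a uniform $u\in\mathbb F^{N-10q}$.
> 3. *Reveal.* The committer sends $f$. The verifier replies with an audit set $J$, and the committer sends $l_i$ for $i\in J$.
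> 4. *Verify.* For each $i\in J$, the verifier checks that $l_i$ is not void under $\chi_i$, that it reproduces the announced colour and $z_i$, and that the verifier's own block passes the test of $l_i$. If a check fails, the verifier aborts. Otherwise the result is $s+u$.

> **Coin-Tossing Protocol**
>
> 1. Alice sends independent blocks $X_1,\dots,X_N$, and Bob receives $Y_1,\dots,Y_N$.
> 2. Bob sends an audit set $J_0$. Alice announces $a(X_i)$ for $i\in J_0$. Bob aborts unless each of these $Y_i$ passes the test of the announced label.
> 3. They run Toss with Bob as committer and labels $b(Y_i)$. Write $s_1,u_1,J_1$ for its variables.
> 4. They run Toss with Alice as committer and labels $a(X_i)$. Write $s_2,u_2,J_2$ for its variables.
> 5. The output is $(s_1+u_1,\ s_2+u_2)$.

Step 2 prevents Alice from choosing inputs that make Bob's labels predictable.

By property 4, an honest label is void with probability at most $\delta$. Together with property 1, this shows that an honest execution aborts with probability at most $4N\delta$.

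### A. The commit message fixes a string

Consider any commit message, honest or not, together with the committer's true blocks. For each $i$, the list of the committer's block contains at most one non-void label $l_i^*$ of the announced colour. Put $w_i=z_i-g_i(l_i^*)$ if this label exists, and let $w_i$ be an erasure otherwise.

Distinct polynomials of degree less than $N-8q$ differ at more than $8q$ of the points $\omega_i$. So at most one of them disagrees with $w$ in at most $4q$ positions, where erasures count as disagreements. Let $s^*$ be its $N-10q$ highest coefficients, or $0$ if there is no such polynomial. A simulator can compute $s^*$, since it takes the place of the channel and so knows the committer's blocks.

**Lemma 8.** *Suppose that the committer reveals a polynomial with $s\ne s^*$. Let $E$ be a set of at most $3q$ blocks determined before $J$ is drawn. Except with probability $\rho$ over $J$, the verifier can accept only if, for some $i\notin E$, the announced label lies outside the list of the committer's block and nevertheless passes its test.*

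*Proof.* The revealed polynomial disagrees with $w$ in more than $4q$ positions, and more than $q$ of them are outside $E$. Except with probability $\rho$, the set $J$ contains such a position $i$. A label from the list that passed the checks there would be $l_i^*$, and this would imply $f(\omega_i)=w_i$. ∎

### B. The protocol is secure against Alice

By averaging over her randomness, we may assume that Alice is deterministic. She receives nothing during Step 1, so her inputs $x_1,\dots,x_N$ are fixed. Let $I=\{i:\Lambda_A(x_i)=\emptyset\}$.

The simulator receives $C=(c_1,c_2)$ and runs the channel and the honest Bob, with two changes.

- After receiving $u_1$, it sets $s_1=c_1-u_1$. It then resamples Bob's channel outputs and private randomness from their conditional distribution given Alice's inputs, the transcript so far, and this value of $s_1$. This distribution does not depend on Alice's strategy. Where it is undefined, it is chosen arbitrarily.
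- In the second toss it computes $s_2^*$ and sends $u_2=c_2-s_2^*$.

It outputs $\bot$ if Bob aborts, and $C$ otherwise.

Suppose first that $|I|>q$. Then $J_0$ meets $I$ except with probability $\rho$, and by property 2 a block of $I$ passes with probability at most $\delta$. The real and simulated executions coincide through Step 2, and both abort there except with probability $\rho+\delta$. We may therefore assume $|I|\le q$.

*Bob's commitment is concealing.* Condition on $J_0$ and on the outputs in $I\cup J_0$. The remaining outputs are independent. By property 6 and Lemma 6(1), their values $G_i(b(Y_i))$ can be replaced by independent uniform strings at a total cost of $2N\delta$. After this replacement, Alice's view up to the challenge depends on $f$ only through at most $2q$ evaluations. These are independent of $s_1$, because the $2q$ lowest coefficients are uniform.

By the triangle inequality, the real distribution of her view and $s_1$ is within $4N\delta$ of her real view paired with an independent uniform $s_1$. The latter is exactly what the simulator produces. From that point on the two executions follow the same rules, since $c_2-s_2^*$ is uniform and independent of the past. They are therefore within $4N\delta$, apart from one difference: on acceptance, the second half of the output is $s_2+u_2$ in the real execution and $s_2^*+u_2$ in the simulated one.

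*Alice is still bound after Bob has opened.* It remains to bound the probability that the real Bob accepts some $s_2\ne s_2^*$. For $i\notin I$, define
$$\Gamma_i=\max_{a\notin\Lambda_A(x_i)}\Pr\{Y_i\in\mathcal D_a\mid G_i,G_i(b(Y_i))\},$$
where $G_i$ is Bob's function from the first toss. Properties 2 and 6 and Lemma 6(2) give $\mathbb E\,\Gamma_i\le4\delta$.

Condition on all of Bob's private randomness, on all the values $G_i(b(Y_i))$, and on the outputs in $J_0$. This determines the set $J_1$ that Alice chooses. Condition also on the outputs in $J_1$. Now all of Alice's messages are determined, while every $Y_i$ with $i\notin J_0\cup J_1$ has its conditional distribution given $(G_i,G_i(b(Y_i)))$. Lemma 8 with $E=I\cup J_0\cup J_1$ bounds the cheating probability by
$$\rho+\sum_{i\notin I}\mathbb E\,\Gamma_i\le\rho+4N\delta .$$
The total simulation error is at most $\rho+8N\delta$.

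### C. The protocol is secure against Bob

Here the simulator runs the honest Alice and the channel. In the first toss it computes $s_1^*$ and sends $u_1=c_1-s_1^*$. After receiving $u_2$, it sets $s_2=c_2-u_2$ and resamples Alice's inputs and private randomness, conditioned on the channel outputs, the transcript and $s_2$. It outputs $\bot$ exactly when Alice aborts.

We may assume that Bob is deterministic. Condition on all the outputs, which determine $J_0$, and on the inputs in $J_0$. The other inputs are independent, each with its posterior distribution given $Y_i$. Property 3 and Lemma 8 with $E=J_0$ show that Alice accepts some $s_1\ne s_1^*$ with probability at most $\rho+N\delta$.

Next, condition also on $J_1$ and the inputs in $J_1$. Apply Lemma 6(1) to each remaining block under its posterior distribution, and average over the outputs using property 5. The hash values of these blocks in the second toss can be replaced by uniform strings at a total cost of $2N\delta$. Bob's view up to his challenge then depends on at most $2q$ evaluations of Alice's polynomial. As in the previous subsection, the resampling costs at most $4N\delta$. The total error is at most $\rho+5N\delta$.

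Collecting the three bounds gives the following.

**Theorem 9.** *For any integers $N>10q>0$, a two-sided DI system yields a CT protocol with $Nm$ channel uses and*
$$\ell=(N-10q)(k_A+k_B),\qquad\epsilon=e^{-q^2/N}+8N\delta.\qquad∎$$

### D. Parameters and the distance test

In all applications we take
$$L=\lceil\log n\rceil,\quad N=L^4,\quad q=L^3,\quad m=\lfloor n/N\rfloor,\quad\delta=2^{-L^2},\quad r^2=L^2\sqrt m .$$
Leftover channel uses carry a fixed symbol. Theorem 9 then gives
$$\ell=N(1-10/L)(k_A+k_B),\qquad\epsilon=2^{-\Omega(\log^2n)}.\tag{1}$$

A sum of $m$ independent variables that are uniformly bounded, or uniformly subexponential, deviates from its mean by $r^2$ with probability $e^{-\Omega(L^4)}=o(\delta)$. Most of our tests are instances of the next lemma.

**Lemma 10.** *Let $(U_j,R_j)_{j\le m}$ be independent pairs of random vectors of a fixed dimension. Suppose that, given $U_j$, the vector $R_j$ is centred and sub-Gaussian with a fixed constant, and that $\mathbb E\|R_j\|^2=v$. Say that $z$ passes if*
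$$\|U+R-z\|^2\le mv+3r^2 .$$
*For large $n$ the following hold.*

1. *If $z$ is a function of $U$, then $\Pr\{\|z-U\|\le r\text{ and }z\text{ fails}\}\le\delta/2$.*
2. $\mathbb E\sup_{z:\|z-U\|>3r}\Pr\{z\text{ passes}\mid U\}\le\delta$.

*Proof.* With $d=U-z$, the tested quantity is $\|R\|^2+2\langle R,d\rangle+\|d\|^2$. Outside one event of probability $o(\delta)$, which does not depend on $z$, we have $|\,\|R\|^2-mv\,|\le r^2$.

If $\|d\|\le r$, then $2\langle R,d\rangle\le r^2$ except with conditional probability $e^{-\Omega(r^2)}$, and $z$ passes. If $\|d\|>3r$, then $2\langle R,d\rangle\ge-\|d\|^2/2$ except with conditional probability $e^{-\Omega(r^2)}$. In that case the tested quantity exceeds $mv-r^2+\frac92r^2$, and $z$ fails. ∎

For backward identification we regard input letters as vectors and put $\psi(y)=\mathbb E[X|Y=y]$, applied letter by letter. The labels in $\mathcal B$ will be points of the same space as $\psi(y)$. With $v$ the single-letter mean squared error of $\psi$, set
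$$\mathcal E_b=\{x:\|x-b\|^2\le mv+3r^2\},\qquad\Lambda_B(y)=\{b:\|b-\psi(y)\|\le3r\}.\tag{2}$$
In each application $\psi$ is injective, so conditioning on $\psi(Y)$ is the same as conditioning on $Y$. Lemma 10 with $U=\psi(Y)$ and $R=X-\psi(Y)$ then gives property 3. It also gives the second half of property 1, provided that $b(Y)$ lies within $r$ of $\psi(Y)$ except with probability $\delta/2$.

We will sometimes add a label $*$, which has an empty test and belongs to no list.

## IV. A converse from the two simulators

**Theorem 11.** *Let $\mathcal W$ have countable alphabets, and let $\mathcal V(x|y)$ be any channel from its outputs to its inputs. For every $(n,\ell,\epsilon)$ CT protocol and every $\gamma>0$, the honest execution satisfies*
$$\Pr\left\{\sum_{j=1}^n\log\frac1{\mathcal W(Y_j|X_j)\,\mathcal V(X_j|Y_j)}\ge\ell-3\gamma\right\}\ge1-3\epsilon-3\cdot2^{-\gamma}.$$
*Conditions b) and c) of Definition 3 are needed only for the honest strategies.*

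*Proof.* Here $x,y$ denote sequences of length $n$, and $t$ denotes a transcript. Let $\alpha(x,t)$ be the product of the conditional probabilities of honest Alice's moves, each given her earlier inputs and the transcript so far. Let $\alpha'(c|x,t)$ be the probability that she then outputs $c$. Define $\beta(y,t)$ and $\beta'(c|y,t)$ in the same way for Bob. For $c\neq\bot$, the probability that the honest execution produces $(x,y,t)$ and both parties output $c$ is
$$\mu(c,x,y,t)=\alpha(x,t)\,\alpha'(c|x,t)\,\mathcal W^n(y|x)\,\beta(y,t)\,\beta'(c|y,t).$$
By correctness, $\mu$ has total mass at least $1-\epsilon$.

Let $\sigma_A(x,t|c)$ be the corresponding product for the moves of $S_A$, which are Bob's messages. Let $\sigma_B(y,t|c)$ be the product for the moves of $S_B$, which are Alice's messages and the channel outputs. Conditional distributions after impossible histories are chosen arbitrarily.

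Run the honest Alice against $S_A$. The probability that $(X^n,T,C_B)=(x,t,c)$ is then at most $2^{-\ell}\alpha\sigma_A$. In the real execution it is at least $\alpha\mathcal W^n\beta\beta'$, for every $y$.

Consider the triples $(x,t,c)$ whose real probability exceeds $2^\gamma$ times their simulated probability. Together they have simulated probability at most $2^{-\gamma}$, and hence real probability at most $\epsilon+2^{-\gamma}$. Outside this set, wherever $\mu>0$,
$$\sigma_A(x,t|c)\ge2^{\ell-\gamma}\,\mathcal W^n(y|x)\,\beta(y,t)\,\beta'(c|y,t).\tag{3}$$
The same argument for Bob shows that, outside another set of $\mu$-mass at most $\epsilon+2^{-\gamma}$,
$$\sigma_B(y,t|c)\ge2^{\ell-\gamma}\,\mathcal W^n(y|x)\,\alpha(x,t)\,\alpha'(c|x,t).\tag{4}$$

Now give the same uniform $c$ to both simulators and connect them. Each noiseless message produced by one is delivered to the other. At a channel use, $S_B$ produces $y_j$, we draw $x_j$ from $\mathcal V(\cdot|y_j)$, and we deliver $x_j$ to $S_A$. This process defines a probability distribution
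$$Q(c,x,y,t)=2^{-\ell}\,\sigma_A(x,t|c)\,\sigma_B(y,t|c)\,\mathcal V^n(x|y).$$
Multiplying (3) and (4) gives
$$Q\ge2^{\ell-2\gamma}\,\mathcal W^n(y|x)\,\mathcal V^n(x|y)\,\mu$$
on a set of $\mu$-mass at least $1-3\epsilon-2\cdot2^{-\gamma}$. On the part of this set where $\mathcal W^n\mathcal V^n>2^{3\gamma-\ell}$, we have $\mu\le2^{-\gamma}Q$. That part therefore has $\mu$-mass at most $2^{-\gamma}$, and the theorem follows. ∎

## V. Main results: discrete memoryless channels

By Lemma 5 we may assume that $\mathcal W$ is reduced. Write $C^*=\max_{p_X}[H(X|Y)+H(Y|X)]$.

### A. Both conditional entropies are achievable together

By continuity it suffices to consider $p_X$ of full support. Each row of $\mathcal W$ is a vertex of the convex hull of the rows. So for each input letter $x$ there is a function $\phi_x:\mathcal Y\to\mathbb R$ whose mean is $0$ under input $x$ and at least $1$ under every other input.

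Call a block *typical* if each of its letter counts is within $r^2$ of its expectation under $p_X$. Let $\mathcal A$ consist of the typical blocks and $*$. A typical block is its own label, and every other block has label $*$. For typical $a$, set
$$\mathcal D_a=\Big\{y:\sum_{j=1}^m\phi_{a_j}(y_j)\le r^2\Big\}.$$
Let $\Lambda_A(x)$ consist of the typical blocks within Hamming distance $2r^2$ of $x$. Under input $x$, the mean of the tested sum is zero if $x=a$, and in general it is at least the Hamming distance between $x$ and $a$. Hoeffding's inequality gives property 2 and the first half of property 1.

At Bob's end, identify the input letters with the standard basis vectors. Then $\psi(y)$ is the posterior distribution of the input. It is injective because no two columns are proportional. Take $b(y)=\psi(y)$, let $\mathcal B$ be the range of this map, and use (2). This gives property 3 and the rest of property 1.

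At both ends, neighbouring labels differ in $O(r^2)$ positions. Property 4 therefore holds with $\kappa=O(r^2\log m)=o(m)$.

Hoeffding's inequality for $-\sum_j\log p(X_j|Y_j)$ gives property 5 with $h_A=mH(X|Y)-r^2$. If $\Lambda_A(x)\ne\emptyset$, then the letter counts of $x$ are within $3r^2$ of their expectations. The same inequality for $-\sum_j\log\mathcal W(Y_j|x_j)$ thus gives property 6 with $h_B=mH(Y|X)-O(r^2)$.

By (1), the rate $\ell/n$ tends to $H(X|Y)+H(Y|X)$, and the error vanishes.

### B. No larger rate is possible

Consider
$$F(p_X,\mathcal V)=\sum_{x,y}p_X(x)\mathcal W(y|x)\log\frac1{\mathcal W(y|x)\mathcal V(x|y)} .$$
Fix $0<\nu<1$ and restrict $\mathcal V$ to have all entries at least $\nu/|\mathcal X|$. On this compact convex domain, $F$ is continuous, linear in $p_X$ and convex in $\mathcal V$. For each $p_X$, mixing the posterior with weight $\nu$ of the uniform distribution gives $F\le C^*-\log(1-\nu)$. By the minimax theorem, one channel $\mathcal V_\nu$ achieves this bound for all $p_X$.

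A limit point $\mathcal V$ as $\nu\to0$ satisfies $F(p_X,\mathcal V)\le C^*$ for all $p_X$. In particular, $\mathcal V(x|y)>0$ whenever $\mathcal W(y|x)>0$.

With this $\mathcal V$, the summands in Theorem 11 are bounded, and each has conditional mean at most $C^*$ given the past. For $\epsilon<1/3$, choose a constant $\gamma$ for which $1-3\epsilon-3\cdot2^{-\gamma}>0$. Azuma's inequality then forces $\ell\le nC^*+O(\sqrt n)$. This completes the proof of our first main result.

**Theorem 12.** *For every DMC $\mathcal W$ and every fixed $0<\epsilon<1/3$,*
$$\lim_{n\to\infty}\frac{\ell^*(n,\epsilon)}n=C_{\rm CT}(\mathcal W)=\max_{p_X}\big[H(X|Y)+H(Y|X)\big],$$
*where the entropies refer to the reduced form of $\mathcal W$.* ∎

**Corollary 13.** *Every DMC with $C_{\rm BC}(\mathcal W)>0$ satisfies $C_{\rm CT}(\mathcal W)>C_{\rm BC}(\mathcal W)$.*

*Proof.* Take $p_X$ maximising $H(X|Y)$ on the reduced channel. If $H(Y|X)$ were zero, the rows in its support would be distinct point masses, and $H(X|Y)$ would be zero too. ∎

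Let $h_2$ be the binary entropy. A binary symmetric channel with crossover probability $0<p<\frac12$ has $C_{\rm CT}=2h_2(p)$, whereas $C_{\rm BC}=h_2(p)$. A binary erasure channel with erasure probability $0<p<1$ has $C_{\rm CT}=p+h_2(p)$, whereas $C_{\rm BC}=p$. The ratio of the two capacities is thus unbounded.

## VI. Main results: Gaussian channels

### A. Each end of the channel contributes one quarter

Let $\Delta=r/\sqrt m=Lm^{-1/4}$. Rounding to the lattice $\Delta\mathbb Z^m$ moves a point by at most $r$. A ball of radius $6r$ contains $2^{O(m)}$ lattice points, because their cells fit inside a ball of radius $7\Delta\sqrt m$.

*The power-constrained channel.* Take $p_X=\mathcal N(0,P/2)$. Then $\psi(y)=vy$ with $v=P/(P+2)$, and the posterior of an input letter is $\mathcal N(vy,v)$.

Let $\mathcal A$ consist of $*$ and the lattice points in $[-m,m]^m$. Let $\mathcal B$ consist of $*$ and the lattice points in $[-3m,3m]^m$. The labels $a(x)$ and $b(y)$ are the roundings of $x$ and $\psi(y)$, or $*$ if these are out of range. Use (2) at Bob's end. At Alice's end, use
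$$\mathcal D_a=\{y:\|y-a\|^2\le m+3r^2\},\qquad\Lambda_A(x)=\{a:\|a-x\|\le3r\}.$$

In an honest block the label $*$ has probability $o(\delta)$. Lemma 10 gives properties 1–3, where at Alice's end it is applied with $U=x$ and $R=Z$. Neighbours are within distance $6r$, so property 4 holds with $\kappa=O(m)$. Also $\log|\mathcal A|=O(m\log m)\le1/\delta$.

Given $Y$, the coordinates of $X$ are independent with uniformly bounded densities. The same holds for the coordinates of $\psi(Y)$ given any input $x$. Every label other than $*$ therefore has conditional probability at most $(O(\Delta))^m$. If $\Lambda_A(x)\ne\emptyset$, then all $|x_j|\le2m$, so $b(Y)=*$ has probability $o(\delta)$ under input $x$. Properties 5 and 6 follow, with
$$h_A=h_B=m\log\frac1\Delta-O(m)=\frac m4\log n-O(m\log\log n).$$

Equation (1) now gives $\ell\ge\frac n2\log n-O(n\log\log n)$. Honest Alice's sample violates the power constraint with probability $e^{-\Omega(n)}$. In that case she sends zeros and aborts, which adds this probability to the error.

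*A finite constellation.* Let $p_X$ be uniform on $\mathcal S$. Give Alice a single label, which belongs to every list and whose test always accepts. Then $h_A=0$, and the second toss is omitted.

At Bob's end, let $b(y)$ be the rounding of the bounded vector $\psi(y)$, and use (2). Every posterior probability is at least $c_0e^{-c_1|y|}$ for some positive constants $c_0,c_1$. Hence
$$\psi'(y)=\operatorname{Var}(X|Y=y)\ge c_2e^{-c_3|y|}$$
for positive constants $c_2,c_3$. In particular, $\psi$ is injective. Given an input letter $x\in\mathcal S$, the density of $\psi(Y)$ at the point $\psi(y)$ is $\varphi(y-x)/\psi'(y)$, which is bounded. The estimates for $\kappa$ and $h_B$ are therefore unchanged, and $\ell\ge\frac n4\log n-O(n\log\log n)$.

### B. Every Gaussian protocol can be discretised

Theorem 11 requires countable alphabets. We show that both ends of the channel can be moved to a grid of spacing of order $n^{-1/4}$ without the parties noticing.

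Take an $(n,\ell,\epsilon)$ protocol over $\mathcal G$ with $\epsilon<1/3$, and fix $\eta>0$ with $\epsilon+2\eta<1/3$. In this subsection $\Delta=\tau n^{-1/4}$, where $\tau>0$ is a sufficiently small constant, and $n$ is large.

We use the following consequence of the chain rule and Pinsker's inequality. Suppose that the distribution of each channel output in an interactive execution is perturbed, and that the $\chi^2$-divergences from the original distributions sum to at most $\vartheta$ along every path. Then the execution changes by at most $\sqrt{\vartheta/2}$ in total variation.

*Rounding the inputs.* Put $\theta=2\Delta^2/P$. Let Alice$'$ run the honest Alice, but replace each input $x_j$ by
$$\bar x_j=(1-\theta)x_j+\zeta_j\in\Delta\mathbb Z.$$
Here $(1-\theta)x_j$ is rounded at random to one of the two adjacent grid points, in such a way that $\zeta_j$ has conditional mean zero.

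The shift $\xi=\bar x_j-x_j$ satisfies $|\xi|\le2\tau^2/\sqrt P+\Delta\le1$. Let $\xi'$ be an independent copy of it. Since $e^s\le1+s+s^2$ for $|s|\le1$, the divergence of the new output distribution from $\mathcal N(x_j,1)$ is
$$\chi^2=\mathbb E\,e^{\xi\xi'}-1\le\theta^2x_j^2+(\theta^2x_j^2+\Delta^2)^2=O(\theta^2x_j^2+\Delta^4).$$
By the power constraint these terms sum to $O(\tau^4)$. For small $\tau$, replacing Alice by Alice$'$ therefore changes the joint distribution of $V_B$, $C_A$ and $C_B$ by at most $\eta$, for any strategy of Bob.

The new inputs satisfy
$$\|\bar x^n\|^2\le nP-n\Delta^2+2\Big|\sum_jx_j\zeta_j\Big| .$$
The sum is a martingale with variance at most $nP\Delta^2$. By Chebyshev's inequality, Alice$'$ exceeds the power budget with probability at most $4P/(n\Delta^2)\le\eta$.

*Quantising the outputs.* Let $\bar Y_j$ be the point of $\Delta\mathbb Z$ nearest to $Y_j$. Let Bob$'$ add to $\bar Y_j$ an independent variable with the triangular density on $[-\Delta,\Delta]$, and pass the sum to the honest Bob.

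Under input $x$, the density of this sum at $y$ is
$$\sum_{g\in\Delta\mathbb Z}\Big(1-\frac{|y-g|}\Delta\Big)_+\ \frac1\Delta\int_{g-\Delta/2}^{g+\Delta/2}\varphi(s-x)\,ds .$$
This is an average of $\varphi(s-x)$ over a distribution of $s$ that has mean $y$ and satisfies $|s-y|\le\frac32\Delta$. By Taylor's theorem, it differs from $\varphi(y-x)$ by at most $\frac98\Delta^2\sup_{|s|\le1}|\varphi''(y-x+s)|$. Since
$$\int\frac{\sup_{|s|\le1}|\varphi''(z+s)|^2}{\varphi(z)}\,dz<\infty,$$
each use contributes $\chi^2=O(\Delta^4)$, uniformly in $x$. The total is again $O(\tau^4)$. So replacing Bob by Bob$'$ changes the joint distribution of $V_A$, $C_A$ and $C_B$ by at most $\eta$, for any strategy of Alice.

*The discrete protocol.* Alice$'$ and Bob$'$ form a protocol over the countable channel $\overline{\mathcal G}:\bar x\mapsto\bar Y$. We check the hypotheses of Theorem 11 with error $\epsilon+2\eta$.

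- Correctness follows by undoing the two replacements, one after the other.
- Bob$'$, together with the quantiser, is a strategy over $\mathcal G$. Use $S_B$ followed by the quantiser as simulator. Undoing Alice's replacement shows that the error is at most $\epsilon+\eta$.
- For Alice$'$ use $S_A$, extended arbitrarily to inputs beyond the power budget. Undoing Bob's replacement costs $\eta$. Compare Alice$'$ with the legal strategy that switches to zeros just before the budget would be exceeded. In both the real and the simulated execution, the two strategies agree on the event that no switch occurs. The complementary event has real probability at most $\eta$. Hence the real probability of any event exceeds its simulated probability by at most $\epsilon+\eta$, and the total error is at most $\epsilon+2\eta$.

The probability $\overline{\mathcal G}(\bar y|\bar x)$ depends only on $\bar y-\bar x$. So $\mathcal V(\bar x|\bar y)=\overline{\mathcal G}(\bar y|\bar x)$ is a channel. Moreover,
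$$\overline{\mathcal G}(\bar Y_j|\bar x_j)\ge\Delta\,\varphi(|Z_j|+1).\tag{5}$$
By the law of large numbers, the sum in Theorem 11 is at most $2n\log\frac1\Delta+O(n)$ with probability tending to one. Taking $\gamma$ to be a large constant gives $\ell\le\frac n2\log n+O(n)$.

For $\mathcal G_{\mathcal S}$ we only quantise the outputs, and we take $\mathcal V(\cdot|\bar y)$ uniform on $\mathcal S$. Inequality (5) holds for every real input, so $\ell\le n\log\frac1\Delta+O(n)=\frac n4\log n+O(n)$. Together with the previous subsection, this proves our second main result.

**Theorem 14.** *Fix $0<\epsilon<1/3$. Over the AWGN channel with any power constraint $P>0$,*
$$\tfrac12n\log n-O(n\log\log n)\le\ell^*(n,\epsilon)\le\tfrac12n\log n+O(n).$$
*Over the AWGN channel with a fixed finite constellation of at least two points,*
$$\tfrac14n\log n-O(n\log\log n)\le\ell^*(n,\epsilon)\le\tfrac14n\log n+O(n).$$
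*Both lower bounds are achieved with error $2^{-\Omega(\log^2n)}$.* ∎

**Corollary 15.** $\dot C_{\rm CT}(\mathcal G)=\dot C_{\rm DI}(\mathcal G)=\frac12$ *and* $\dot C_{\rm CT}(\mathcal G_{\mathcal S})=\frac14$. ∎

## VII. Relation to previous constructions

Each toss is Blum's protocol [1] on top of a hashed commitment of the kind used in [4], [5]. Binding DI codes are due to [5], and the Gaussian distance test goes back to [4], [6]. For DMCs, the testing of claimed inputs rests on non-redundancy, as in [3], [12].

When a trusted source hands out correlated variables, commitment rates are known from [13], [14], and either party may act as committer. This already suggests the backward rate $H(Y|X)$ on its own. Our achievability proof adds two things: it handles a sender who chooses the inputs dishonestly, and it obtains both rates from the same channel uses.

Spot checks on a Reed–Solomon code word are a standard device in high-rate commitments; see [15] for a related use. Simulation of statistically secure commitments by unbounded simulators was studied in [16].

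Turning a simulator against the protocol is the usual way of proving composable impossibility results [17]. In [9], composable statistical extension of a coin toss is ruled out for protocols with polynomially many rounds. Theorem 11 is a quantitative argument of this family that does not depend on the number of rounds. Its comparison with an auxiliary distribution is in the spirit of the hypothesis-testing converses of [14], [18].

## VIII. Discussion and conclusions

For a reduced DMC, the composable coin-tossing capacity is the largest value of $H(X|Y)+H(Y|X)$, which is Shannon's information distance between input and output [19]. For the Gaussian channel each end contributes $\frac14n\log n$ coins, and together they reach the DI capacity against fully dishonest parties. The protocol remains secure even if a dishonest Alice ignores the power constraint, because properties 2 and 6 were verified without it.

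Finite constellations separate the tasks by their scale. Over $\mathcal G_{\mathcal S}$, a DI code has at most $|\mathcal S|^n$ words. A commitment by Alice also carries only $O(n)$ bits, since the committed message can be decoded from her inputs and the transcript [3, Sec. 4]. Coin tossing is nevertheless linearithmic, because a continuous output is enough.

The threshold $1/3$ in the converses cannot be raised for any of our channels with positive capacity. The parties can toss a few coins to select one of three nearly equiprobable actions: abort, let Alice announce the result, or let Bob announce it. Each action violates only one condition of Definition 3. This gives error $\frac13+o(1)$ for strings of any length.

Our protocol exchanges tables of random functions, and neither it nor its simulators are computationally efficient. Reaching the capacities efficiently remains open, as does the second-order term in Theorem 14. It would also be interesting to find the capacity of resources to which both parties supply inputs.
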